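# Regression Is Necessary for Contextual Bandits, with or without Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Efficient algorithms for contextual bandits with adversarial contexts, including the feedback graph algorithms of Zhang et al. (2023, 2024), assume an online regression oracle. This oracle must have nearly constant cumulative error, while the bandit algorithm only promises $\sqrt T$ regret. We prove that the assumption is nevertheless necessary. For every function class, once actions may carry known costs and signs, any two-armed algorithm with regret $\sqrt{RT}$ can be converted, as a black box and in polynomial time, into an estimator with cumulative squared error $O(R\log^2T)$. For feedback graphs, we identify an oracle that is both necessary and sufficient: it controls the *largest* squared error among the observed actions. Consequently, an algorithm for one fixed graph of independence number two yields $\widetilde O(\sqrt{\alpha RT})$ regret for all strongly observable graphs of independence number at most $\alpha$. We also show that first-order regret forces the guarantee of a log loss oracle, and that the black-box converse fails under full information.

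## 1 Introduction

This paper studies which supervised learning problem one must solve in order to learn contextual bandits efficiently. In each of $T$ rounds, a learner sees a context, picks one of $K$ actions, and observes the losses of that action's out-neighbors in a feedback graph. Ordinary bandit feedback is the case in which every action observes only itself.

The standard approach assumes that the mean losses come from a known class $\mathcal F$ and reduces the problem to online regression over $\mathcal F$. Foster and Rakhlin (2020) turn cumulative squared error $R$ into regret $O(\sqrt{KRT})$. Zhang et al. (2023) replace $K$ by the independence number when graphs are shown in advance. Zhang et al. (2024) handle uninformed graphs by adding an oracle that predicts the graph.

All of these reductions go in one direction. For a finite class, they reach the optimal regret only if the oracle attains the fast rate $R\approx\log|\mathcal F|$. The obvious reduction in the other direction compares the unknown mean with a random threshold, and it gives only the slow rate $\sqrt{RT}$. This leaves open whether a class could admit an efficient optimal bandit algorithm but no efficient fast-rate estimator. With feedback graphs, even the right oracle is unclear. The existing oracle sums its errors over all observed actions, so its guarantee can hide a factor of $K$.

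**Contributions.** We answer both questions, for every class $\mathcal F$.

1. **Regression is necessary** (Theorem 3.1). Consider one action with known loss and $k$ actions that observe one another. Any algorithm with regret $\sqrt{RT}$ for this problem yields an estimator of $k$ means at a time whose cumulative squared $\ell_\infty$ error is $\widetilde O(R)$. For $k=1$, this is a converse to the theorem of Foster and Rakhlin.

2. **The same oracle is sufficient** (Theorem 3.2). It gives regret $\widetilde O(\sqrt{\alpha RT})$ for informed graphs. Together with a graph predictor, it also handles uninformed graphs that are determined by the context. Finite classes have $R\le4\ln|\mathcal F|$ for every $k$.

3. **The log loss guarantee is necessary for first-order regret** (Theorem 3.5). Small-loss and small-reward bounds together yield an estimator with small triangular discrimination.

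4. **Partial feedback is essential** (Proposition 3.6). A full-information algorithm with $\widetilde O(\sqrt T)$ regret cannot be converted efficiently, as a black box, into an estimator that beats the slow rate.

Composing the first two results gives a reduction between bandit problems. For example, any efficient two-armed algorithm with regret $\sqrt{RT}$ yields an efficient $K$-armed algorithm with regret $\widetilde O(\sqrt{KRT})$.

**Related works.** Feedback graphs were introduced by Mannor and Shamir (2011) and classified by Alon et al. (2015). Our forward reduction adapts the algorithms of Zhang et al. (2023, 2024), which use the decision-estimation framework of Foster et al. (2021). Its analysis uses a posterior sampling argument in the style of Russo and Van Roy (2016). Reductions to offline oracles are available when contexts are i.i.d. (Simchi-Levi and Xu, 2022; Qin and Zhang, 2026; Banihashem and Hajiaghayi, 2026). These results concern sufficiency.

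On the necessity side, Foster and Rakhlin (2020) prove statistical optimality of their reduction in terms of metric entropy. Golowich et al. (2024) and Rohatgi and Foster (2025) study minimal oracles for reinforcement learning in block MDPs, where reductions may lose polynomial factors in accuracy. Here the difficulty is to preserve the rate. The closest precedent is Helmbold et al. (2000), who relate apple tasting and mistake-bound learning in both directions, for noiseless binary labels. To our knowledge, no rate-preserving converse was known for noisy real-valued losses, even with two actions.

Our construction borrows several ideas. Repeating an instance until the learner accepts it comes from apple tasting. A chain of learners driven by an online optimizer comes from online boosting (Beygelzimer et al., 2015; Brukhim et al., 2020). We also use a cascade of filters (Viola and Jones, 2001) and the scale selection rule of Lepski (1991).

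## 2 Preliminary

We write $[m]=\{1,\dots,m\}$, $(s)_+=\max\{s,0\}$, and $\mathbf e_i$ for the $i$-th basis vector. A maximum over an empty set is zero. The notation $\widetilde O$ hides logarithms of the horizon and the number of actions. Fix a set $\mathcal Z$ and a class $\mathcal F$ of functions from $\mathcal Z$ to $[0,1]$.

In round $t$, a possibly randomized and adaptive environment chooses a context $x_t$, a directed graph $G_t$ on the actions, and the law of an outcome vector $y_t\in[0,1]^K$. For each action $a$, the context specifies a point $z_{t,a}\in\mathcal Z$, a sign $\sigma_{t,a}\in\{-1,0,1\}$, and a known cost $b_{t,a}\in[-2,2]$. The loss is
$$\ell_{t,a}=b_{t,a}+\sigma_{t,a}y_{t,a}.$$
The learner sees $x_t$ and plays $i_t$. The vector $y_t$ is drawn from its law, and the learner observes the out-neighborhood $A_t$ of $i_t$ and the outcomes $(y_{t,a})_{a\in A_t}$.

**Assumption 2.1 (Realizability).** There is $f^\star\in\mathcal F$ such that, under every law the environment chooses, $y_{t,a}$ has mean $f^\star(z_{t,a})$. The coordinates of $y_t$ may be arbitrarily correlated.

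With $\mu_{t,a}=b_{t,a}+\sigma_{t,a}f^\star(z_{t,a})$, the regret is
$$\mathrm{Reg}=\mathbb E\sum_{t=1}^T\Big(\mu_{t,i_t}-\min_a\mu_{t,a}\Big).$$
Regret guarantees are required to hold for every such environment. They also cover environments that stop early, since the remaining rounds can be filled with zero losses.

**Known costs and signs.** The usual model has $z_{t,a}=(x_t,a)$, $\sigma_{t,a}=1$ and $b_{t,a}=0$. Any converse needs some closure of this model. Indeed, if all members of $\mathcal F$ agree on the best action, zero regret is possible however hard $\mathcal F$ is to estimate. Our closure leaves the estimation problem unchanged. Linear and kernel classes with a bias coordinate already have it, up to rescaling by a constant.

**Graphs.** A graph is *strongly observable* if each node has a self-loop or is observed by all other nodes. Its *independence number* is the size of a largest set with no edge between distinct members. The *basic problem of width $k$* has actions $\{0,1,\dots,k\}$ and the following fixed, known graph. Action $0$ has a known loss and reveals nothing about $y_t$. Each action in $[k]$ observes all of $[k]$. The independence number is two, and $k=1$ is a two-armed contextual bandit.

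**Estimation oracles.** An *estimator of width $k$* runs for at most $N$ rounds. In round $t$, an adaptive environment chooses a tuple $Z_t\in\mathcal Z^k$ and a law on $[0,1]^k$ with mean $u_t=f^\star(Z_t)$, where $f^\star$ is applied coordinatewise. The estimator sees $Z_t$, predicts $\widehat y_t\in[0,1]^k$, and then receives a draw $y_t$ from that law. It has error $\mathrm{Est}$ if, for every environment,
$$\mathbb E\sum_t\|\widehat y_t-u_t\|_\infty^2\le\mathrm{Est}.$$
Shorter tuples are padded by repetition.

For $k=1$, this is well-specified online regression, which is the consequence of the oracle assumption that Foster and Rakhlin use. For larger $k$, the oracle of Zhang et al. controls $\|\cdot\|_2^2$ in place of $\|\cdot\|_\infty^2$. Its optimal error can be $k$ times larger, for instance when the $k$ observed actions share one outcome.

**Assumption 2.2 (Graph predictor).** Before acting, the learner obtains a matrix $g_t\in[0,1]^{K\times K}$. It is a convex combination of adjacency matrices of strongly observable graphs with independence number at most $\alpha$, and
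$$\mathbb E\sum_{t=1}^T\max_{j\notin A_t}g_t(i_t,j)\le\mathrm{Miss}.$$

Only the forward reduction uses this assumption. For informed graphs, $g_t=G_t$ gives $\mathrm{Miss}=0$. For uninformed graphs, suppose that $G_t=g^\star(x_t)$, where $g^\star$ belongs to a known class $\mathcal G$ of maps from contexts to such graphs.

- The log loss oracle of Zhang et al. (2024) has $\mathrm{Miss}$ at most its regret, because $g^\star$ has zero log loss and $s\le\ln\frac1{1-s}$.
- For finite $\mathcal G$, averaging the members consistent with past observations gives $\mathrm{Miss}\le\ln|\mathcal G|$, because each summand is at most the fraction of members eliminated in that round.

## 3 Algorithms and Regret Guarantees

### 3.1 From bandits to regression

Let $\mathsf B$ be an algorithm for the basic problem. We use it to test a guess $c$ of the mean vector. We offer it bets against $c$, each carrying a fee $\Delta$, and it may decline by playing action $0$. Declining requires no feedback, so we can repeat the offer $r$ times although we have only one sample. Declining a profitable bet therefore incurs regret $r$ times, which makes silence strong evidence that $c$ is accurate. When a bet is accepted, we adjust the guess and turn to another copy of $\mathsf B$.

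For a scale $\Delta\in(0,\frac12]$, let $n_0=\lceil2^{12}R/\Delta^2\rceil$.

> **Algorithm 1: a block with patience $r$ and capacity $n=rn_0$**
>
> Let $M=\lceil8k/\Delta^2\rceil$. Start independent copies $\mathsf B_{m,\sigma}$ with horizon $nr$, for $m\in[M]$ and $\sigma=\pm1$. For each of at most $n$ tuples $Z$:
>
> 1. Set $c_1=(\frac12,\dots,\frac12)$.
> 2. For each stage $m=1,\dots,M$:
>    - For $\sigma=\pm1$, run a *test*. Give $\mathsf B_{m,\sigma}$ the context in which action $0$ has loss $0$ and action $i\in[k]$ has point $Z_i$ and loss $\Delta+\sigma(y_i-c_{m,i})$. Repeat this context until the copy plays some $i\ne0$, or until $r$ rounds have passed.
>    - If the copy plays $i\ne0$, it *accepts*: pause it and set $d_{m,\sigma}=\sigma\mathbf e_i$. Otherwise set $d_{m,\sigma}=0$.
>    - Let $d_m=d_{m,+1}+d_{m,-1}$, and let $c_{m+1}$ be the projection of $c_m-\frac\Delta2d_m$ onto $[0,1]^k$.
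> 3. Call a stage *silent* if neither copy accepted. If at least $M/2$ stages are silent, answer $c_m$ for a uniformly random silent stage $m$. Otherwise abstain.
> 4. When the outcome $y$ arrives, give it to the paused copies.

Abstentions are passed to blocks of smaller capacity, and the answers at different scales are then combined.

> **Algorithm 2: the estimator**
>
> Let $J=\lceil\log_2N\rceil$ and $\Delta_j=2^{-j}$. In each round:
>
> 1. For each $j\in[J]$, compute a prediction $c^j$ at scale $\Delta=\Delta_j$ as follows.
>    - If $N\le n_0$, predict arbitrarily.
>    - Otherwise let $H\ge0$ be the least integer with $2^Hn_0\ge N/2$. Each level $h\in\{0,\dots,H\}$ holds a block with patience $2^h$, replaced by a new one whenever its capacity is used up.
>    - Pass the tuple through levels $H,H-1,\dots,0$ until a block answers. If all abstain, predict arbitrarily.
> 2. Output $c^j$ for the largest $j$ such that $\|c^j-c^i\|_\infty\le4\Delta_i$ for all $i\le j$.

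**Theorem 3.1 (Necessity).** Let $k\ge1$, $N\ge2$ and $R\ge1$. Suppose that, for every horizon $T\le N^2/R$, algorithm $\mathsf B$ has regret at most $\sqrt{RT}$ in the basic problem of width $k$. Then Algorithm 2 is an estimator of width $k$ with
$$\mathrm{Est}=O(R\log^2N).$$
It simulates $O(kN^2\log N)$ rounds of $\mathsf B$ and performs $\mathrm{poly}(k,N)$ further operations. It never rewinds or inspects a copy of $\mathsf B$, and it has no other access to $\mathcal F$.

Since the graph is fixed, the theorem applies to algorithms for both the informed and the uninformed settings. It turns every lower bound for estimation, statistical or computational, into a regret lower bound.

### 3.2 From regression to feedback graphs

For the other direction, we draw an action $i$ and a threshold $\theta$, and try to train the estimator on the set
$$S(i,\theta)=\{j:g_t(i,j)>\theta\}.$$
At most $K^2$ such sets are nonempty.

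> **Algorithm 3: the learner, with parameter $\gamma\ge2$**
>
> Maintain a list of training examples. In round $t$:
>
> 1. For each nonempty set $S=S(i,\theta)$, run the estimator from scratch on the list, and ask for its prediction on $(z_{t,j})_{j\in S}$. Let $\widehat y^S$ be the average over $K^3T$ independent runs.
> 2. For $v\in[0,1]^K$, let $\mu_a(v)=b_{t,a}+\sigma_{t,a}v_a$. For a distribution $p$ over actions, let
> $$D_p(v)=\mathbb E_{i\sim p,\ \theta\sim\mathrm{Unif}[0,1]}\Big[\max_{j\in S(i,\theta)}\big(v_j-\widehat y^{S(i,\theta)}_j\big)^2\Big].$$
> Choose $p_t$ to minimize, within $1/T$,
> $$\mathrm{dec}(p)=\max_{j\in[K],\ v\in[0,1]^K}\big\{\langle p,\mu(v)\rangle-\mu_j(v)-\gamma D_p(v)\big\}.$$
> 3. Play $i_t\sim p_t$, draw a uniform $\theta_t$, and set $S_t=S(i_t,\theta_t)$. If $\emptyset\ne S_t\subseteq A_t$, append $(z_{t,j},y_{t,j})_{j\in S_t}$ to the list.

The function $\mathrm{dec}$ is convex, and evaluating it takes $K$ concave maximizations, so the reduction runs in polynomial time. The averaging in step 1 is needed only for randomized estimators.

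**Theorem 3.2 (Sufficiency).** Let $K\ge2$ and suppose that Assumptions 2.1 and 2.2 hold. Suppose also that each row of $g_t$ has at most $k$ nonzero entries, which is always true for $k=K$. Given an estimator of width $k$ with error $\mathrm{Est}$ over $T$ rounds, Algorithm 3 with a suitable $\gamma$ has
$$\mathrm{Reg}=O\Big(\sqrt{\alpha T\log(KT)\,(1+\mathrm{Est}+\mathrm{Miss})}\Big).$$

Applied to the basic problem, this reverses Theorem 3.1. Hence, when $R$ grows at most polylogarithmically with the horizon, efficient regret $\widetilde O(\sqrt{RT})$ and efficient estimation error $\widetilde O(R)$ are equivalent. Composing the two theorems gives the following.

**Corollary 3.3.** Suppose that a polynomial-time algorithm has regret at most $\sqrt{RT'}$ in the basic problem of width $k$, for all $T'\le T^2$.

1. If $k=1$, there is a polynomial-time algorithm for $K$-armed contextual bandits with regret $\widetilde O(\sqrt{KRT})$, for every $K$.
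2. If $k=K$, there is a polynomial-time algorithm with regret $\widetilde O(\sqrt{\alpha T(R+\mathrm{Miss})})$, given any graph predictor satisfying Assumption 2.2.

The statistical cost of this oracle does not grow with its width.

**Proposition 3.4.** For finite $\mathcal F$ and all $k,N$, there is an estimator of width $k$ with $\mathrm{Est}\le4\ln|\mathcal F|$.

This estimator enumerates $\mathcal F$. With it, Algorithm 3 has regret $\widetilde O(\sqrt{\alpha T\log(2|\mathcal F||\mathcal G|)})$ for finite classes, even if only the sets $A_t$ are revealed.

### 3.3 The roles of log loss and partial feedback

Under realizability, a log loss oracle controls the triangular discrimination $(\widehat y-u)^2/(\widehat y+u)$, with the convention $0/0=0$. Foster and Krishnamurthy (2021) derive first-order regret from this guarantee. We prove the reverse implication. Let $L^\star=\sum_t|\min_a\mu_{t,a}|$.

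**Theorem 3.5.** Let $N\ge2$ and $R\ge1$. Suppose that, for all $T\le N^2$ and $\gamma\in[2,N]$, we have an algorithm for the basic problem of width one with
$$\mathrm{Reg}\le\gamma R+\mathbb E[L^\star]/\gamma\tag{1}$$
whenever all losses lie in $[0,1]$ or all lie in $[-1,0]$. Then a polynomial-time black-box reduction yields an estimator with
$$\mathbb E\sum_{t=1}^N\frac{(\widehat y_t-u_t)^2}{\widehat y_t+u_t}=O(R\log^4N).$$

The usual first-order bound $\sqrt{R\,\mathbb E[L^\star]}+R$ implies (1).

Finally, the converse fails if we add the single edge from action $0$ to action $1$.

**Proposition 3.6.** Consider the basic problem of width one with full information. Let $\lambda\ge6$. Take any reduction that accesses $\mathcal F$ only by simulating at most $2^\lambda/N$ rounds of a given algorithm $\mathsf B$, on arbitrary inputs and with rewinding allowed. There are a class $\mathcal F$ and an algorithm $\mathsf B$ with regret $O(\lambda\sqrt T\log(2T))$ at every horizon $T$, for which the reduction has estimation error at least $\sqrt N/4-1$.

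**Scope.** Our converse uses adaptively chosen contexts, as allowed by Foster and Rakhlin (2020) and Zhang et al. (2023, 2024). It says nothing about algorithms that only handle i.i.d. contexts. For regret $T^\kappa$ with $\frac12<\kappa<1$, taking $R=N^{2-1/\kappa}$ in Theorem 3.1 gives error $\widetilde O(N^{2-1/\kappa})$, but the two reductions are then no longer inverses. We do not show that a graph oracle is necessary, and we leave open the minimal oracle for uninformed graphs that are random given the context.

## 4 Analysis

### 4.1 Analysis for Necessity

At scale $\Delta$, call a prediction $c$ *wrong* if $\|c-u_t\|_\infty>2\Delta$. The key fact is that the number of wrong answers of a block does not grow with its capacity.

**Lemma 4.1.** Suppose $n=rn_0\le N$. Against any estimation environment, Algorithm 1 abstains at most $n/4$ times and gives at most $n_0/4$ wrong answers, both in expectation.

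*Proof.* We first check that every copy of $\mathsf B$ faces a valid environment. Fix a copy, and regard everything else as its environment. In each round of a test, let this environment draw a fresh outcome vector from the current example's law. If the copy plays $0$, discard the draw. If it accepts, use the draw as the example's outcome. If it never accepts, draw that outcome separately.

Playing $0$ reveals nothing, the copy accepts at most once per example, and the prediction is computed without reading the outcome. So this description has the same law as the real process, and it satisfies Assumption 2.1. The horizon is $nr=n^2/n_0\le N^2/R$. Each copy therefore has regret at most
$$\sqrt{Rnr}=n\sqrt{R/n_0}\le n\Delta/64.\tag{2}$$

Next, fix an example with mean $u$, and let $\varepsilon(c)=(\|c-u\|_\infty-\Delta)_+$. In test $(m,\sigma)$, the smallest mean loss is $-\varepsilon_{m,\sigma}$, where
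$$\varepsilon_{m,\sigma}=\Big(\max_i\sigma(c_{m,i}-u_i)-\Delta\Big)_+.$$
If the test lasts $\tau$ rounds, its contribution to the copy's regret is exactly
$$\tau\,\varepsilon_{m,\sigma}+\Delta\,\mathbb 1\{\text{accept}\}+\langle d_{m,\sigma},u-c_m\rangle.\tag{3}$$
In a silent stage both tests last $r$ rounds, and $\varepsilon_{m,+1}+\varepsilon_{m,-1}\ge\varepsilon(c_m)$.

Let $P$ be the number of stages that are not silent. Projected gradient descent with step $\eta$ satisfies (Zinkevich, 2003)
$$\sum_m\langle d_m,c_m-u\rangle\le\frac{\|c_1-u\|_2^2}{2\eta}+\frac\eta2\sum_m\|d_m\|_2^2.\tag{4}$$
Here $\eta=\Delta/2$ and $\|c_1-u\|_2^2\le k/4$. Also $\|d_m\|_2^2\le2$, and $d_m=0$ in silent stages. So the right side of (4) is at most
$$\frac k{4\Delta}+\frac{\Delta P}2\le\frac{M\Delta}{32}+\frac{\Delta P}2.$$
Summing (3) over the $2M$ tests, the total regret on this example is at least
$$r\sum_{m\text{ silent}}\varepsilon(c_m)+\frac{\Delta P}2-\frac{M\Delta}{32}.\tag{5}$$

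If the block abstains, then $P>M/2$. If it answers, then at least $M/2$ stages are silent, and every wrong guess has $\varepsilon(c_m)>\Delta$. In that case the first term of (5) is at least $rM\Delta/2$ times the probability that the selected guess is wrong.

Let $X$ count wrong answers and $Y$ count abstentions. Sum (5) over the examples, apply (2) to the $2M$ copies, and divide by $M$:
$$\frac{r\Delta}2\,\mathbb E[X]+\frac\Delta4\,\mathbb E[Y]\le\frac{n\Delta}{32}+\frac{n\Delta}{32}.$$
Hence $\mathbb E[Y]\le n/4$ and $\mathbb E[X]\le n/(8r)=n_0/8$. ∎

**Lemma 4.2.** If the blocks satisfy the conclusion of Lemma 4.1, step 1 of Algorithm 2 makes at most $n_0\log_2(2N)$ wrong predictions at scale $\Delta$, in expectation.

*Proof.* The case $N\le n_0$ is immediate. Otherwise, the capacities $n_h=2^hn_0$ are at most $N$ for all $h\le H$. Whether an example reaches a block is decided before its outcome is drawn. Lemma 4.1 therefore applies to each block, conditionally on the history when it is first used.

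Let $Q_h$ be the expected number of blocks used at level $h$. Since $n_H\ge N/2$, we have $Q_H\le2$. Level $h$ passes on at most $Q_hn_h/4$ examples in expectation, so
$$Q_{h-1}\le1+\frac{Q_hn_h}{4n_{h-1}}=1+\frac{Q_h}2.$$
By induction, $Q_h\le2$ for every $h$. In expectation, each level thus gives at most $n_0/2$ wrong answers, and at most $n_0/2$ examples pass through all levels. The total is at most $(H+2)n_0/2\le n_0\log_2(2N)$. ∎

**Lemma 4.3.** Let $\rho$ be a metric bounded by $1$. Given points $c^1,\dots,c^J$, let $\widehat c=c^j$ for the largest $j$ such that $\rho(c^j,c^i)\le4\Delta_i$ for all $i\le j$. Then, for every $u$,
$$\rho(\widehat c,u)^2\le36\Delta_J^2+144\sum_{j=1}^J\Delta_j^2\,\mathbb 1\{\rho(c^j,u)>2\Delta_j\}.$$

*Proof.* Let $s$ be the largest index such that $\rho(c^i,u)\le2\Delta_i$ for all $i\le s$. It exists because $2\Delta_1=1$. By the triangle inequality, $s$ satisfies the selection condition. The selected index is therefore at least $s$, which gives
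$$\rho(\widehat c,u)\le\rho(\widehat c,c^s)+\rho(c^s,u)\le6\Delta_s.$$
If $s=J$, we are done. Otherwise the indicator at $s+1$ equals one, and $6\Delta_s=12\Delta_{s+1}$. ∎

*Proof of Theorem 3.1.* Apply Lemma 4.3 with the $\ell_\infty$ metric, sum over rounds, and use Lemma 4.2:
$$\mathbb E\sum_t\|\widehat y_t-u_t\|_\infty^2\le36N\Delta_J^2+144\log_2(2N)\sum_{j=1}^J\Delta_j^2\Big\lceil\frac{2^{12}R}{\Delta_j^2}\Big\rceil=O(R\log^2N).$$
A block of capacity $n$ simulates at most $2Mr=O(kn)$ rounds per example. The capacities at one scale sum to at most $2N$. Summing over $J$ scales and $N$ examples gives $O(kN^2\log N)$ rounds. ∎

### 4.2 Analysis for Sufficiency

We use Lemma 5 of Alon et al. (2015). Consider a graph with $K$ nodes, all self-loops, and independence number $\alpha$. If weights $p_j\ge\epsilon$ sum to at most one, where $0<\epsilon<\frac12$, then
$$\sum_j\frac{p_j}{\sum_{i\to j}p_i}\le4\alpha\ln\frac{4K}{\alpha\epsilon}.\tag{6}$$

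**Lemma 4.4.** For any predictions $\widehat y^S$ and any $\gamma\ge2$, we have $\min_p\mathrm{dec}(p)=O(\alpha\log(K\gamma)/\gamma)$.

*Proof.* The expression maximized in $\mathrm{dec}$ is linear in $p$ and continuous on a compact domain. By the minimax theorem, it suffices to fix a distribution of $(j^\star,v)$ and find one $p$ with small expected value. Let $q$ be the law of $j^\star$, and take $p_j=(1-1/\gamma)q_j+1/(\gamma K)$.

Let $S=S(i,\theta)$, with $i\sim p$ and $\theta$ uniform. Define
$$W_j=\Pr[j\in S]=\sum_ip_ig_t(i,j)>0,\qquad \bar v_j=\mathbb E[\widehat y^S_j\mid j\in S].$$
Jensen's inequality gives $W_j(v_j-\bar v_j)^2\le D_p(v)$ for every $j$. By the AM-GM inequality,
$$|v_j-\bar v_j|\le\frac\gamma2D_p(v)+\frac1{2\gamma W_j}.$$

The vector $q-\mathbf e_{j^\star}$ has mean zero and $\ell_1$ norm at most $2$. Its $j$-th coordinate has expected absolute value $2q_j(1-q_j)$. Therefore
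$$\mathbb E\langle q-\mathbf e_{j^\star},\mu(v)\rangle=\mathbb E\langle q-\mathbf e_{j^\star},\mu(v)-\mu(\bar v)\rangle\le\gamma\,\mathbb E[D_p(v)]+\frac1\gamma\sum_j\frac{q_j(1-q_j)}{W_j}.$$
Replacing $q$ by $p$ on the left costs at most $6/\gamma$, since mean losses lie in $[-3,3]$.

By convexity of $1/W_j$, it remains to bound the last sum for a single strongly observable graph. A node without a self-loop has $W_j=1-p_j\ge(1-q_j)/2$, so these nodes contribute at most $2$ in total. For the other nodes, use $q_j\le2p_j$ and apply (6) to the subgraph they induce. They contribute at most $8\alpha\ln(4K^2\gamma)$. ∎

*Proof of Theorem 3.2.* Let $u_t=(f^\star(z_{t,a}))_{a\in[K]}$. By the definition of $\mathrm{dec}$ and Lemma 4.4,
$$\mathrm{Reg}\le1+O\Big(\frac{\alpha T\log(K\gamma)}\gamma\Big)+\gamma\,\mathbb E\sum_t\max_{j\in S_t}\big(\widehat y^{S_t}_j-u_{t,j}\big)^2.\tag{7}$$
Given $i_t$ and $G_t$, the event $S_t\not\subseteq A_t$ has probability $\max_{j\notin A_t}g_t(i_t,j)$. These rounds contribute at most $\mathrm{Miss}$ to the expectation in (7).

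The remaining rounds with $S_t\ne\emptyset$ form the training list. Inclusion in the list does not depend on $y_t$, so the list is generated by a valid estimation environment. For the analysis, feed it to one further independent run of the estimator, whose outputs are never used. Conditional on the learner's whole interaction, this run's prediction in round $t$ has mean $\bar y^{S_t}$, where $\bar y^S$ is the expected output of a single run in step 1. By Jensen's inequality, the predictions $\bar y^{S_t}$ have total expected error at most $\mathrm{Est}$.

Each coordinate of $\widehat y^S$ has mean $\bar y^S_j$ and variance at most $1/(4K^3T)$. There are at most $K^3$ pairs $(S,j)$, so
$$\mathbb E\max_{S,j}\big(\widehat y^S_j-\bar y^S_j\big)^2\le\frac1{4T}.$$
The expectation in (7) is therefore at most $2\,\mathrm{Est}+1+\mathrm{Miss}$.

Now take $\gamma=\sqrt{\alpha T\log(KT)/(1+\mathrm{Est}+\mathrm{Miss})}$. If this is less than $2$, the claim follows from the trivial bound $\mathrm{Reg}\le6T$. ∎

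## A Omitted Details in Section 3.2

*Proof of Proposition 3.4.* Maintain weights $w_f$, initially $1/|\mathcal F|$. Given $Z$, predict a minimizer $c\in\mathbb R^k$ of
$$\sum_fw_f\|f(Z)-c\|_\infty^2.$$
Clipping does not increase this objective, so we may take $c\in[0,1]^k$.

Let $\delta_f=\|f(Z)-c\|_\infty$. By optimality, there are subgradients $d_f$ of $\frac12\|\cdot\|_\infty^2$ at $f(Z)-c$ with $\sum_fw_fd_f=0$. They satisfy $\|d_f\|_1=\delta_f$ and $\langle d_f,f(Z)-c\rangle=\delta_f^2$.

After seeing $y$, multiply $w_f$ by $1+\frac12\langle d_f,y-c\rangle$. This is an update of the Prod type (Cesa-Bianchi et al., 2007). Since $|\langle d_f,y-c\rangle|\le\delta_f\le1$, the weights stay positive. Since $\sum_fw_fd_f=0$, their sum stays equal to one.

Using $\ln(1+s)\ge s-s^2$ for $s\ge-\frac12$, the conditional expected increase of $\ln w_{f^\star}$ is at least $\frac12\delta_{f^\star}^2-\frac14\delta_{f^\star}^2=\frac14\delta_{f^\star}^2$. The total increase is at most $\ln|\mathcal F|$, which proves the claim. ∎

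## B Omitted Details in Section 3.3

### B.1 Proof of Theorem 3.5

We modify Algorithm 1 so that the fee is smaller near zero. Fix $\Delta=2^{-j}$. Let $w(c)$ be the smallest power of two that is at least $\max\{\sqrt c,\Delta\}$. It takes $L=j+1$ values, all in $[\Delta,1]$. Set
$$n_0=\Big\lceil\frac{2^{15}L^2R}{\Delta^2}\Big\rceil,\qquad n=rn_0\le N,\qquad M=\frac4{\Delta^4},\qquad\Gamma=\frac{n\Delta}{2^7LR}.$$
Each stage now has $2L$ copies, one for each sign $\sigma$ and each value $w$. Such a copy has horizon $nr$ and parameter $\gamma=\Gamma w\in[2,N]$.

At a stage with guess $c$, put $w=w(c)$ and test the two copies with this value of $w$. In the test with sign $\sigma$, action $1$ has loss $\sigma y$ and action $0$ has loss $\sigma b$, where $b=c-\sigma\Delta w$. Define
$$\varepsilon_\sigma=\big(\sigma(c-u)/w-\Delta\big)_+.$$
If $b\notin[0,1]$, then $\varepsilon_\sigma=0$; we skip the test and count it as not accepted. Thus each copy sees only losses in $[0,1]$ or only losses in $[-1,0]$.

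Let $d$ be the sum of $\sigma/w$ over the accepted tests. The next guess is the projection of $c-\Delta^3d$ onto $[0,1]$. The rule for answering or abstaining is unchanged. An answer $c$ is now called *wrong* if $|c-u|>2\Delta w(c)$.

**One copy.** Each copy faces a valid environment, by the argument in Lemma 4.1. A test of length $\tau$ contributes regret
$$w\Big[\tau\varepsilon_\sigma+\mathbb 1\{\text{accept}\}\big(\Delta+\sigma(u-c)/w\big)\Big].$$
Each of its rounds adds at most $b+w\varepsilon_\sigma\le2w^2+w\varepsilon_\sigma$ to $L^\star$. Divide (1) by $w$, and use $\gamma\ge2$ to move the terms $\tau\varepsilon_\sigma/\gamma$ to the left. This gives
$$\mathbb E\sum_{\text{tests}}\Big[\frac{\tau\varepsilon_\sigma}2+\mathbb 1\{\text{accept}\}\Big(\Delta+\frac{\sigma(u-c)}w\Big)\Big]\le\Gamma R+\frac{2nr}\Gamma\le2\Gamma R=\frac{n\Delta}{64L}.\tag{8}$$
The second inequality uses $2nr=2n^2/n_0\le\Gamma^2R$.

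**One block.** We have $|d|\le1/\Delta$, and $d=0$ in silent stages. With $\eta=\Delta^3$, the right side of (4) is at most
$$\frac1{8\Delta^3}+\frac{\Delta P}2=\frac{M\Delta}{32}+\frac{\Delta P}2.$$
On one example, the bracketed terms of (8) therefore sum, over all tests, to at least
$$\frac r2\sum_{m\text{ silent}}\Big(\frac{|c_m-u|}{w(c_m)}-\Delta\Big)_++\frac{\Delta P}2-\frac{M\Delta}{32}.$$
Sum (8) over the $2LM$ copies and divide by $M$. With $X$ and $Y$ counting wrong answers and abstentions, we obtain
$$\frac{r\Delta}4\,\mathbb E[X]+\frac\Delta4\,\mathbb E[Y]\le\frac{n\Delta}{16}.$$
Hence $\mathbb E[X]\le n_0/4$ and $\mathbb E[Y]\le n/4$. By Lemma 4.2, the expected number of wrong predictions at scale $\Delta$ is $O(R\log^3N/\Delta^2)$.

**Combining scales.** Let $\rho(c,u)=\frac12|\sqrt c-\sqrt u|$. A prediction that is not wrong has $\rho(c,u)\le2\Delta$:

- If $\sqrt c\ge\Delta$, then $w(c)\le2\sqrt c$, so $|\sqrt c-\sqrt u|\le|c-u|/\sqrt c\le4\Delta$.
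- Otherwise $w(c)=\Delta$, so $|\sqrt c-\sqrt u|\le\sqrt{|c-u|}\le\sqrt2\,\Delta$.

Selecting among scales with the metric $\rho$, Lemma 4.3 gives $\mathbb E\sum_t\rho(\widehat y_t,u_t)^2=O(R\log^4N)$. The theorem follows from $(c-u)^2/(c+u)\le8\rho(c,u)^2$. The numbers of copies and of simulated rounds are polynomial in $N$. ∎

### B.2 Proof of Proposition 3.6

Let $\mathcal Z=[N]$. Draw independent fair bits $y_1,\dots,y_N$. Independently, form a set $U$ by including each point with probability $N^{-1/2}$. Define $f^\star(z)=y_z$ for $z\in U$ and $f^\star(z)=\frac12$ otherwise, and let $\mathcal F=\{f^\star\}$. In round $t$, the estimation environment presents point $t$ and outcome $y_t$. Conditionally on $f^\star$, the outcomes are independent and have the correct means.

**The algorithm.** For horizon $T$, let $s=\lceil2\log_2(2T)\rceil$. Algorithm $\mathsf B$ acts greedily with respect to a prediction at the current point. If it has seen this point at least $s$ times, with outcomes all $0$ or all $1$, it predicts that value. Otherwise it predicts $\frac12$. There is one exception. As soon as the $m$ distinct points it has received contain more than $\lambda\sqrt m$ members of $U$, it *switches* permanently to predicting $f^\star$.

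Before switching, $\mathsf B$ meets at most $\lambda\sqrt T$ members of $U$. Their outcomes are deterministic, so it mispredicts each at most $s$ times. At any other point, the first $s$ outcomes are all $0$ or all $1$ with probability at most $2^{1-s}$. Each misprediction costs at most $1$. The regret is therefore at most
$$\lambda s\sqrt T+T^22^{1-s}=O\big(\lambda\sqrt T\log(2T)\big).$$

**The lower bound.** First run the reduction with a version of $\mathsf B$ that never switches. This whole execution is independent of $U$. Each prediction $\widehat y_t$ is independent of $y_t$, so
$$\mathbb E\sum_{t\in U}(\widehat y_t-y_t)^2\ge\sqrt N/4.$$

In any simulated round, the number of members of $U$ among the $m\le N$ distinct points received is binomial with mean $m/\sqrt N\le\sqrt m$. A binomial variable exceeds $a$ with probability at most $2^{-a}$ whenever $a$ is at least six times its mean. So the switching condition holds in that round with probability at most $2^{-\lambda}$.

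By a union bound, the executions with and without switching differ with probability at most $1/N$. The total squared error is always at most $N$, so its expectation in the real execution is at least $\sqrt N/4-1$. Some fixed $f^\star$ attains this bound. ∎
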